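# Sharp rates for the filtered limit of the combined filtered/phase-field method in topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the combined filtered/phase-field method of Auricchio, Marino, Mazari, and Stefanelli approaches the filtered method as the phase-field weight $\alpha$ vanishes. We assume surface loads only, a $C^{1,1}$ material law, and a normalized nonnegative filter kernel of class $C^s$. The optimal values differ by at most a multiple of $(\alpha\gamma)^{2/3}+(\alpha\gamma)^{s/(s+2)}+\alpha^{s/(s+1)}$, uniformly in the interface parameter $\gamma\in[0,1]$. An example shows that this is optimal up to a logarithmic factor. If $s\ge4$ and $\gamma\ge\alpha^{(s-2)/(2s+2)}$, we identify the term of order $(\alpha\gamma)^{2/3}$ exactly: it is a surface energy weighted by the cube root of the gradient of the sensitivity. Both thresholds are sharp for this order. No regularity, uniqueness, or nondegeneracy of optimal designs is assumed.

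## 1. Introduction

Minimum-compliance design asks where a given amount of material should be placed in a domain $\Omega\subset\mathbb R^3$ (bounded, smooth, connected) so as to best resist a load. To have solutions, the problem is usually regularized, either by filtering the design (F method [5]) or by adding a phase-field energy (PF method [6]). Auricchio, Marino, Mazari, and Stefanelli [3] interpolate between the two. Let us recall their model.

The admissible designs are
$$\Phi=\Big\{\phi\in L^\infty(\Omega;[0,1]):\int_\Omega\phi\,dx=v_0\Big\},\qquad 0<v_0<|\Omega|.$$
The body is clamped on a nonempty relatively open set $\Gamma_{\rm D}\subset\partial\Omega$ and carries a traction $g\in L^2(\Gamma_{\rm N};\mathbb R^3)$ on $\Gamma_{\rm N}=\partial\Omega\setminus\overline\Gamma_{\rm D}$. As in the computations of [3], there is no body force. The elasticity tensor $\mathbb C$ is symmetric, uniformly positive definite, and of class $C^{1,1}$ on $[0,1]$. For a density $\rho:\Omega\to[0,1]$, the displacement $u_\rho\in H^1(\Omega;\mathbb R^3)$ vanishes on $\Gamma_{\rm D}$ and solves
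$$\int_\Omega\mathbb C(\rho)\varepsilon(u_\rho):\varepsilon(v)\,dx=\int_{\Gamma_{\rm N}}g\cdot v\,d\Gamma$$
for all $v\in H^1(\Omega;\mathbb R^3)$ vanishing on $\Gamma_{\rm D}$. The *compliance* is $\mathcal C(\rho)=\int_{\Gamma_{\rm N}}g\cdot u_\rho\,d\Gamma$.

The *filter* is $K\phi(x)=\int_\Omega k(x,y)\phi(y)\,dy$, where
$$k\in C^s(\overline\Omega\times\overline\Omega),\qquad k\ge0,\qquad\int_\Omega k(x,y)\,dy=1,$$
for an integer $s\ge1$. We regard $k$ as the restriction of a function in $C^s_c(\mathbb R^6)$. Normalized Gaussians are admissible for every $s$.

With $W(t)=t^2(1-t)^2$ and $\eta>0$, the PF functional for $\gamma>0$ is
$$P_\gamma(\phi)=\eta\int_\Omega\Big(\frac\gamma2|\nabla\phi|^2+\frac1\gamma W(\phi)\Big)dx$$
on $H^1(\Omega)$. The functional $P_0$ is a fixed positive multiple of the perimeter on $BV(\Omega;\{0,1\})$. Both are $+\infty$ elsewhere. For the reference choice $\beta=1-\alpha$ of [3], the combined F/PF problem is
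$$\boxed{m(\alpha,\gamma)=\min_{\phi\in\Phi}F_{\alpha\gamma}(\phi),\qquad F_{\alpha\gamma}(\phi)=\mathcal C\big(\alpha\phi+(1-\alpha)K\phi\big)+\alpha P_\gamma(\phi).}\tag{1.1}$$
At $\alpha=0$ one minimizes $J(\phi)=\mathcal C(K\phi)$. We write $m_0$ for the minimum of $J$ on $\Phi$ and $\mathcal M$ for its set of minimizers. These assumptions are in force throughout.

In [3] it is proved that minimizers exist and that, up to subsequences, they depend continuously on the parameters. No rate is given. The purpose of this note is to find how far this result can be improved in the limit $\alpha\to0$, where the two regularizations compete. The difficulty is that a design $\phi_0\in\mathcal M$ is only known to be measurable. It may have grey regions or infinite perimeter. For fixed $\gamma>0$ and a smooth kernel, mollifying it at scale $\ell$ gives the error bound $\ell^2+\alpha\ell^{-2}$, hence only the rate $\alpha^{1/2}$.

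We first prove (Theorem 2.1) that, for small $\alpha$ and all $\gamma\in[0,1]$, the error $|m(\alpha,\gamma)-m_0|$ is at most a multiple of
$$R(\alpha,\gamma)=(\alpha\gamma)^{2/3}+(\alpha\gamma)^{s/(s+2)}+\alpha^{s/(s+1)}.$$

We then compute the leading term. Each $\phi_0\in\mathcal M$ has a *switching function* $p$, namely the derivative of $J$ at $\phi_0$ minus the volume multiplier. Set
$$A(\phi_0)=\int_{\Omega\cap\{p=0\}}|\nabla p|^{1/3}\,d\mathcal H^2,\qquad c_*=\frac3{10}\Big(\frac32\Big)^{2/3}.$$
If $s\ge4$ and $\alpha^{(s-2)/(2s+2)}\le\gamma\le1$, in particular if $\gamma\in(0,1]$ is fixed, then as $\alpha\to0$
$$m(\alpha,\gamma)=m_0+\Big(c_*\min_{\mathcal M}A+o(1)\Big)(\eta\alpha\gamma)^{2/3}.\tag{1.2}$$
This follows from an expansion by $\Gamma$-convergence in the sense of [2] (Theorem 3.1 and Corollary 3.2).

The coefficient in (1.2) is positive unless, for some $\phi_0\in\mathcal M$, the gradient of $p$ vanishes on the whole of $\Omega\cap\{p=0\}$. Outside this degenerate case, no smoothness of the filter improves the exponent $2/3$. Among filtered optima, the combined method selects those with least $A$, rather than least perimeter. The optimal transition layers have width of order $(\alpha\gamma)^{1/3}$, rather than $\gamma$, and the double well does not contribute to leading order.

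Finally, we construct kernels for which every term of $R$ is attained, the last two up to a logarithmic factor (Theorem 4.1). In particular, the order $(\alpha\gamma)^{2/3}$ fails in every Hölder class below $C^4$, and also if $\gamma$ is a larger power of $\alpha$ than allowed in (1.2).

We are not aware of earlier rates for (1.1). The sharp-interface limit $\gamma\to0$ at fixed weight is studied in [4] and, for binary optimal control, in [12]. The closest quantitative results come from control theory. Rates for vanishing total-variation penalties in ODE control are obtained in [8], under controllability and switching-time assumptions. Rates for $L^2$ regularization of box-constrained controls are obtained in [14], under structural conditions on the solution. Rounding of relaxed controls on grids is analyzed in [11].

Several tools are borrowed. Adding a small oscillation before thresholding is the classical idea of dither. Our local length scale is modeled on that of Fefferman and Phong [10], and bounding zero sets by counting zeros on lines is in the spirit of Yomdin [15]. The derivative of our optimal profile is, up to sign and scale, the Epanechnikov kernel [9]. Body forces and singular kernels, such as that of the Helmholtz filter, are not treated.

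## 2. Convergence rates

This section is devoted to the following estimate.

**Theorem 2.1 (Uniform rate).** *There exist $\alpha_0,C>0$ such that, for $0<\alpha\le\alpha_0$ and $0\le\gamma\le1$,*
$$-C\alpha\le m(\alpha,\gamma)-m_0\le CR(\alpha,\gamma).$$
*Moreover, for every $\phi_0\in\Phi$ there are $\xi_{\alpha\gamma}\in\Phi$ with $F_{\alpha\gamma}(\xi_{\alpha\gamma})\le J(\phi_0)+CR(\alpha,\gamma)$, converging weakly$*$ to $\phi_0$ as $\alpha\to0$, uniformly in $\gamma$.*

We begin with some notation. Write $q^-=\max\{-q,0\}$, let $B_w$ be the ball of radius $w$ centered at $0$, and set $\|q\|_{C^s}=\max_{j\le s}\sup_{\mathbb R^3}|D^jq|$, with the operator norm on multilinear forms. For facts on $BV$ functions we refer to [1].

Korn's inequality gives $\|u_\rho\|_{H^1}\le C$ and $\|u_\rho-u_{\rho'}\|_{H^1}\le C\|\rho-\rho'\|_\infty$. Testing the two equations against each other,
$$\mathcal C(\rho')-\mathcal C(\rho)=-\int_\Omega\big(\mathbb C(\rho')-\mathbb C(\rho)\big)\varepsilon(u_\rho):\varepsilon(u_{\rho'})\,dx.$$
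Thus $\mathcal C$ is Lipschitz in $L^\infty$, with derivative $-G(\rho)$, where $G(\rho)=\mathbb C'(\rho)\varepsilon(u_\rho):\varepsilon(u_\rho)$ is Lipschitz from $L^\infty$ to $L^1$. The derivative of $J$ is the function
$$J'(\phi)(y)=-\int_\Omega k(x,y)\,G(K\phi)(x)\,dx .$$
For $[0,1]$-valued $\phi$ and $\psi$ we obtain
$$|\mathcal C(\alpha\phi+(1-\alpha)K\phi)-J(\phi)|\le C\alpha,\tag{2.1}$$
$$|J(\psi)-J(\phi)|+\|J'(\psi)-J'(\phi)\|_{C^s}\le C\|K(\psi-\phi)\|_\infty,\tag{2.2}$$
$$\Big|J(\psi)-J(\phi)-\int_\Omega J'(\phi)(\psi-\phi)\,dx\Big|\le C\|K(\psi-\phi)\|_\infty^2.\tag{2.3}$$

Consider the functions $k(x,\cdot)$ for $x\in\overline\Omega$, the constant $1$, and a sequence tending to zero in $C^s$ whose span is dense in $L^1(\Omega)$. Their closed symmetric convex hull is compact in $C^s$. Let $\mathcal B$ be a positive multiple of this hull contained in the ball of radius $1/8$, and set
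$$N(\psi)=\max_{b\in\mathcal B}\int_\Omega b\psi\,dx .$$
The norm $N$ metrizes weak$*$ convergence on bounded subsets of $L^\infty(\Omega)$, and
$$\|K\psi\|_\infty+\Big|\int_\Omega\psi\,dx\Big|\le CN(\psi).\tag{2.4}$$

The first step is to almost minimize a linear functional at a small phase-field cost, continuously in the functional. Note that the minimum of $\int_\Omega q\phi\,dx$ over $[0,1]$-valued $\phi$ is $-\int_\Omega q^-dx$.

**Lemma 2.2 (Linear functionals).** *For $\alpha\in(0,1]$ and $\gamma\in[0,1]$ there is a continuous map $T$ from $\{\|q\|_{C^s}\le1\}$ to $L^1(\Omega;[0,1])$ such that*
$$\int_\Omega(q\,Tq+q^-)\,dx+\alpha P_\gamma(Tq)\le CR(\alpha,\gamma),$$
*with $C$ independent of $q,\alpha,\gamma$.*

*Proof.* Set $\ell=\max\{\alpha^{1/(s+1)},(\alpha\gamma)^{1/(s+2)}\}$, so that $\ell^s\le R(\alpha,\gamma)$. Let $S\in W^{s,\infty}(\mathbb R)$ be $2$-periodic with $S^{(s)}(t)=2^{s+1}(-1)^{\lfloor t\rfloor}$. Define
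$$\tilde q=q+\ell^sS(x_1/\ell),\qquad\chi=1_{\{\tilde q<0\}},\qquad r=\max\Big\{\ell,\max_{1\le j<s}|D^jq|^{1/(s-j)}\Big\}.$$
Then $\ell\le r\le1$ and $|D^jq|\le r^{s-j}$ for $1\le j\le s$. Hence $|\nabla\tilde q|\le Cr^{s-1}$. Moreover $r$ is $1$-Lipschitz. Indeed, almost everywhere on $\{r=|D^jq|^{1/(s-j)}\}$ we have $|\nabla r|\le r^{1-(s-j)}|D^{j+1}q|\le1$.

*Perimeter estimate.* We claim that, for some $c\in(0,1)$ depending only on $s$,
$$|D\chi|\big(B(x,cr(x))\big)\le Cr(x)^2\qquad\text{for all }x.\tag{2.5}$$
By slicing, it suffices to bound the number of zeros of $\tilde q$ on every chord of this ball whose direction lies in a spherical cap of fixed size. Let $\Lambda>1$ be a large constant.

Suppose that $r(x)\le\Lambda\ell$. For unit vectors $e$ with $e_1\ge1/2$, we have $|\partial_e^s\tilde q|\ge1$ in each slab $\{i\ell<x_1<(i+1)\ell\}$, $i\in\mathbb Z$. By Rolle's theorem, a line with direction $e$ has at most $s$ zeros in each slab, and the ball meets at most $2\Lambda+2$ slabs. The same argument shows that $\{\tilde q=0\}$ is a null set in $\mathbb R^3$.

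Suppose that $r(x)>\Lambda\ell$. Then $|D^jq(x)|=r(x)^{s-j}$ for some $1\le j<s$. By polarization, $|\partial^j_eq(x)|\ge c_1r(x)^{s-j}$ for all $e$ in a cap of fixed size, with $c_1=c_1(s)>0$. On the ball we have $r\le2r(x)$, so that
$$|\partial_e^j\tilde q-\partial_e^jq(x)|\le\big(2^sc+C\Lambda^{-1}\big)r(x)^{s-j}.$$
For $c$ small and $\Lambda$ large, $\partial_e^j\tilde q$ does not vanish on the ball. Each chord with direction $e$ then has at most $j$ zeros, and (2.5) follows.

Divide (2.5) by $r(x)^2$ and integrate over $\Omega+B_2$. If $|x-y|<cr(y)/2$, then $|x-y|<cr(x)$ and $r(x)\le2r(y)$. Fubini's theorem therefore gives
$$\int_{\Omega+B_1}r\,d|D\chi|\le C.\tag{2.6}$$

*Case $\gamma=0$:* Set $Tq=\chi$. Since $|q-\tilde q|\le C\ell^s$ and $\tilde q\chi+\tilde q^-=0$, the integral in the statement is at most $C\ell^s$. By (2.6), $\alpha P_0(\chi)\le C\alpha/\ell\le C\ell^s$.

*Case $\gamma>0$:* Let $\zeta$ be a standard mollifier supported in $B_1$, and set
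$$w=\frac1{10s}\min\big\{\gamma,(\alpha\gamma\,r^{1-s})^{1/3}\big\},\qquad\phi(x)=Tq(x)=\int\zeta(z)\,\chi(x+w(x)z)\,dz .$$
As $\alpha\gamma\le r^{s+2}$, the function $w$ is $\frac1{10}$-Lipschitz and $w\le r/10$. It is also bounded away from zero.

Choose a maximal family of points $x_i\in\overline\Omega$ for which the balls $B(x_i,w_i/4)$, with $w_i=w(x_i)$, are disjoint. The balls $B^i=B(x_i,w_i)$ cover $\Omega$. The tripled balls $3B^i$ have bounded overlap, and on each of them $w$ and $r$ are comparable to their values at the center.

Let $\chi_i$ be the mean of $\chi$ on $3B^i$, and let $\delta_i\le1$ be the mean of $|\chi-\chi_i|$ there. On $B^i$ we have $|\phi-\chi_i|+w_i|\nabla\phi|\le C\delta_i$. The Poincaré inequality yields
$$\int_{B^i}\big(|\phi-\chi|+w_i^2|\nabla\phi|^2\big)dx\le Cw_i^3\delta_i\le Cw_i\,|D\chi|(3B^i).$$
If the right-hand side is not zero, then $\tilde q$ vanishes somewhere in $3B^i$, so that $|\tilde q|\le Cr(x_i)^{s-1}w_i$ on $B^i$. Using $W(\phi)\le|\phi-\chi|$ and summing over $i$, we find
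$$\int_\Omega|\tilde q||\phi-\chi|\,dx+\alpha P_\gamma(\phi)\le C\int_{\Omega+B_1}\Big(r^{s-1}w^2+\frac{\alpha\gamma}w+\frac{\alpha w}\gamma\Big)d|D\chi| .$$
By the choice of $w$ and $\ell$, the last integrand is at most
$$Cr\Big((\alpha\gamma)^{2/3}r^{(s-4)/3}+\frac\alpha r\Big)\le Cr\big((\alpha\gamma)^{2/3}+\ell^s\big).$$
The estimate now follows from (2.6) and $q\phi+q^-\le|\tilde q||\phi-\chi|+C\ell^s$.

*Continuity.* If $q_n\to q$ in $C^s$, the corresponding functions $\chi_n$ converge almost everywhere to $\chi$, because $\{\tilde q=0\}$ is null. The radii $w_n$ converge pointwise to $w$. Hence $Tq_n\to Tq$ in $L^1(\Omega)$. ∎

We now pass from one linear functional to a compact family, using Browder's theorem [7]: *if $\mathcal Q$ is a nonempty compact convex subset of a Banach space $\mathcal X$ and $L:\mathcal Q\to\mathcal X^*$ is continuous, then some $q\in\mathcal Q$ satisfies $\langle L(q),q\rangle=\max_{q'\in\mathcal Q}\langle L(q),q'\rangle$.*

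**Lemma 2.3 (Simultaneous approximation).** *Let $0<\alpha\le a\le1$, $\gamma\in[0,1]$, $\phi_0\in\Phi$, and $\|\hat p\|_{C^s}\le a/8$. Let $\tau:\Omega\to[0,1]$ be measurable. There is $\xi:\Omega\to[0,1]$ with*
$$\int_\Omega\tau\hat p\,(\xi-\phi_0)\,dx+aN\big(\tau(\xi-\phi_0)\big)+\alpha P_\gamma(\xi)\le Ca\,R(\alpha/a,\gamma),$$
*where $C$ is the constant of Lemma 2.2. If $\tau\equiv1$ and $4CR(\alpha/a,\gamma)\le\min\{v_0,|\Omega|-v_0\}$, then $\xi\in\Phi$.*

*Proof.* Let $T$ be the map of Lemma 2.2 for the parameters $(\alpha/a,\gamma)$. The set $\mathcal Q=\hat p/a+\mathcal B+[-\frac12,\frac12]$ is compact, convex, and contained in the unit ball of $C^s$. Apply Browder's theorem with
$$\langle L(q),q'\rangle=\int_\Omega q'\tau(Tq-\phi_0)\,dx,$$
and put $\xi=Tq$ for the resulting $q$. Since $-q\phi_0\le q^-$ and $q\xi+q^-\ge0$,
$$\frac1a\int_\Omega\tau\hat p(\xi-\phi_0)\,dx+N\big(\tau(\xi-\phi_0)\big)\le\int_\Omega\tau q(\xi-\phi_0)\,dx\le\int_\Omega(q\xi+q^-)\,dx .$$
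Add $(\alpha/a)P_\gamma(\xi)$, use Lemma 2.2, and multiply by $a$.

Now let $\tau\equiv1$ and write $q=\hat p/a+b+t$ with $b\in\mathcal B$ and $|t|\le\frac12$. If $\int_\Omega\xi\,dx>v_0$, maximality forces $t=\frac12$. Then $q\ge\frac14$, and Lemma 2.2 gives $\int_\Omega\xi\,dx\le4CR(\alpha/a,\gamma)\le v_0$, a contradiction. If $\int_\Omega\xi\,dx<v_0$, then $t=-\frac12$ and $q\le-\frac14$, and the same argument applies to $1-\xi$. ∎

*Proof of Theorem 2.1.* The lower bound follows from (2.1). For small $\alpha$, Lemma 2.3 with $a=1$, $\hat p=0$, and $\tau\equiv1$ provides $\xi\in\Phi$ with
$$N(\xi-\phi_0)+\alpha P_\gamma(\xi)\le CR(\alpha,\gamma).$$
We conclude by (2.1), (2.2), (2.4), and $\alpha\le R(\alpha,\gamma)$. ∎

## 3. $\Gamma$-expansion and parameter asymptotics

In this section we identify the leading term of the error. Each $\phi_0\in\mathcal M$ minimizes $\phi\mapsto\int_\Omega J'(\phi_0)\phi\,dx$ on $\Phi$. By the bathtub principle there is $\lambda\in\mathbb R$ such that $p=J'(\phi_0)-\lambda$ satisfies
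$$\phi_0=1\ \text{ a.e. on }\{p<0\},\qquad\phi_0=0\ \text{ a.e. on }\{p>0\}.$$
The multiplier is unique, since $J'(\phi_0)$ is continuous and $\Omega$ is connected. This is the function $p$ in the definition of $A$. Note that $p(\phi-\phi_0)\ge0$ for every $[0,1]$-valued $\phi$.

Given $\alpha_n,\gamma_n\in(0,1]$, define on $\Phi$
$$h_n=(\eta\alpha_n\gamma_n)^{1/3},\qquad E_n=\frac{F_{\alpha_n\gamma_n}-m_0}{h_n^2},\qquad E=\begin{cases}c_*A&\text{on }\mathcal M,\\+\infty&\text{elsewhere.}\end{cases}$$

**Theorem 3.1 ($\Gamma$-expansion).**

*(a) Let $s\ge1$ and $\alpha_n/\gamma_n^2\to0$. If $\phi_n\to\phi_0$ weakly$*$ in $\Phi$, then $\liminf_nE_n(\phi_n)\ge E(\phi_0)$.*

*(b) Let $s\ge4$, $\alpha_n\to0$, and $\gamma_n\ge\alpha_n^{(s-2)/(2s+2)}$. Then $A$ is bounded on $\mathcal M$, and $E_n$ $\Gamma$-converges to $E$ in the weak$*$ topology of $\Phi$.*

The constant $c_*$ comes from a one-dimensional problem. For $\sigma,h>0$, put $w=h(3/(2\sigma))^{1/3}$. Every $\psi\in H^1((-w,w);[0,1])$ satisfies
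$$\int_{-w}^w\Big(\sigma|t|\,|\psi-1_{\{t<0\}}|+\frac{h^3}2|\psi'|^2\Big)dt\ge\frac{\sigma w^2}{10}+\frac{3h^3}{10w}=c_*\sigma^{1/3}h^2.\tag{3.1}$$
Indeed, the first integrand equals $\sigma t(\psi-1_{\{t<0\}})$. The resulting convex functional is minimized on $H^1(-w,w)$ by
$$\psi(t)=\frac12-\frac{3t}{4w}+\frac{t^3}{4w^3},$$
which solves $h^3\psi''=\sigma t$ with $\psi'(\pm w)=0$ and has the stated energy.

*Proof of Theorem 3.1.* We drop the index $n$ from $\alpha,\gamma,h$. In both parts $\alpha/\gamma^2\to0$, so that $\alpha=o(h^2)$ and $h=o(\gamma)$.

*Liminf inequality.* By (2.1) and the weak$*$ continuity of $J$, we may assume that $\phi_0\in\mathcal M$ and $\phi_n\in H^1(\Omega)$. It suffices to show that, for any positive sequence $h\to0$,
$$\liminf_{n\to\infty}\frac1{h^2}\Big(J(\phi_n)-m_0+\frac{h^3}2\int_\Omega|\nabla\phi_n|^2dx\Big)\ge c_*A(\phi_0).\tag{3.2}$$
Assume $A(\phi_0)>0$ and fix $A'<A(\phi_0)$. The set $\Omega\cap\{p=0,\nabla p\ne0\}$ is a $C^1$ surface. Apply Vitali's covering theorem to it, and inscribe in each ball a flat cylinder with axis along $\nabla p$ at the center.

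This gives finitely many disjoint cylinders $Q_i=D_i\times(-l_i,l_i)\Subset\Omega$, each in its own orthonormal coordinates $(x',t)$, and numbers $\sigma_i>0$, such that
$$\partial_tp>\sigma_i\ \text{ on }\overline Q_i,\qquad\pm p(\cdot,\pm l_i)>0\ \text{ on }\overline D_i,\qquad\sum_i\sigma_i^{1/3}|D_i|>A'.$$
In $Q_i$ we have $\phi_0=1_{\{t<z(x')\}}$, with $z$ bounded away from $\pm l_i$. Define
$$\tilde\phi_n=1_{\{t<z_n(x')\}}\ \text{ in }Q_i,\qquad z_n(x')=-l_i+\int_{-l_i}^{l_i}\phi_n(x',t)\,dt,$$
and $\tilde\phi_n=\phi_n$ outside the cylinders. The mass of each column is preserved, so $\tilde\phi_n\in\Phi$.

Since $\phi_0$ takes only the values $0$ and $1$ in $Q_i$, weak$*$ convergence implies $\phi_n\to\phi_0$ in $L^1(Q_i)$. Thus $z_n\to z$ in $L^1(D_i)$, and $\tilde\phi_n\to\phi_0$ weakly$*$. Set
$$p_n=\int_0^1J'\big(\tilde\phi_n+\vartheta(\phi_n-\tilde\phi_n)\big)\,d\vartheta .$$
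By (2.2), $\nabla p_n\to\nabla p$ uniformly, so $\partial_tp_n\ge\sigma_i$ in $Q_i$ for large $n$. Subtracting the constant $p_n(x',z_n(x'))$ in each column, we get
$$\begin{aligned}J(\phi_n)-m_0&\ge J(\phi_n)-J(\tilde\phi_n)=\int_\Omega p_n(\phi_n-\tilde\phi_n)\,dx\\&\ge\sum_i\int_{Q_i}\sigma_i|t-z_n|\,|\phi_n-\tilde\phi_n|\,dx .\end{aligned}$$
Inequality (3.1) applies in almost every column with $|z_n|\le l_i-h(3/(2\sigma_i))^{1/3}$. The measure of the set of these columns tends to $|D_i|$. Hence the left-hand side of (3.2) is at least $c_*A'$, and (a) follows.

*Recovery sequence.* Under the assumptions of (b) we have $R(\alpha,\gamma)\le Ch^2$. Theorem 2.1 and part (a) then show that $A\le C$ on $\mathcal M$.

Fix $\phi_0\in\mathcal M$ and $a\in(0,1)$, and put $\delta=a^{1/(s+1)}$. Checking the three terms of $R$, we have
$$aR(\alpha/a,\gamma)\le\delta R(\alpha,\gamma)\le C\delta h^2.\tag{3.3}$$
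We shall construct a sequence in $\Phi$ converging weakly$*$ to $\phi_0$ along which
$$\limsup_nE_n\le c_*A(\phi_0)+C\sqrt\delta .$$
A diagonal argument as $a\to0$ then concludes the proof. Below, $C$ is independent of $a$, while $O(\cdot)$ and $o(\cdot)$ may depend on it.

*Case $\phi_0$ constant:* Here $p=0$ in $\Omega$. For large $n$, Lemma 2.3 with $\hat p=0$ and $\tau\equiv1$ gives $\xi_n\in\Phi$ with $N(\xi_n-\phi_0)=O(h^2)$ and $\alpha P_\gamma(\xi_n)\le C\delta h^2$. By (2.3), $J(\xi_n)-m_0=O(h^4)$, and (2.1) gives the claim.

*Case $\phi_0$ nonconstant:* We use Lemma 2.3 near the points where $p$ is flat, and an explicit profile elsewhere.

*Step 1: The flat set.* Let
$$Z=\{x\in\overline\Omega:D^jp(x)=0\text{ for }0\le j\le s\}.$$
By Taylor's theorem, $|D^jp|=o(\varrho^{s-j})$ on $Z+B_{3\varrho}$ as $\varrho\to0$. Multiplying $p$ by a cutoff at a small scale $\varrho$, we obtain $\hat p$ with $\|\hat p\|_{C^s}\le a/8$ and $\hat p=p$ on an open neighborhood $V'$ of $Z$.

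Near any point of $\overline\Omega\setminus Z$, some derivative $\partial_e^jp$, with $0\le j\le s$, is nonzero for an open set of directions $e$. As in Lemma 2.2, $\{p=0\}$ is null and $\{p<0\}$ has finite perimeter near that point.

Extend $p|_{\overline\Omega}$ by even reflection across $\partial\Omega$ to a Lipschitz function $\bar p$, which is $C^1$ away from $\partial\Omega$. Put $\chi=1_{\{\bar p<0\}}$. There is an open set $U\subset\mathbb R^3$ with $U\cap\overline\Omega=\overline\Omega\setminus Z$ such that $\chi\in BV_{\rm loc}(U)$ and $\chi=\phi_0$ a.e. in $U\cap\Omega$. The measure $\mu=|D\chi|$ on $U$ is concentrated on $\{\bar p=0\}$ and satisfies $\mu\le\mathcal H^2$. It does not charge $\partial\Omega$, because the two traces agree.

Choose a smooth open set $V$ with $Z\subset V\Subset V'$ and $\mu(\partial V)=0$. Almost every superlevel set of a suitable cutoff function will do. If $Z$ is empty, take $V=\emptyset$. The set $Y=\overline\Omega\setminus V$ is compact in $U$.

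*Step 2: The profile.* Let $\chi_w(x)$ be the mean of $\chi$ on $B(x,w)$. For compact $Y'\subset U$ and small $w$,
$$\int_{Y'}|\chi_w-\chi|\,dx\le w\,\mu(Y'+B_w).\tag{3.4}$$
Let $\varphi$ be Lipschitz with compact support in $U$. Differentiating $t\mapsto\int\varphi(y-tz)\chi(y)\,dy$ and using $\int_{B_1}z\,dz=0$, we find
$$\int\varphi(\chi_w-\chi)\,dx=\frac1{|B_1|}\int_{B_1}\int_0^w\int\big(\varphi(y-tz)-\varphi(y)\big)\,z\cdot dD\chi(y)\,dt\,dz .\tag{3.5}$$
In particular, this quantity is $O(w^2\operatorname{Lip}\varphi)$.

Take $\varphi=\theta\bar p$, with $0\le\theta\in C_c^\infty(U)$. Then $\nabla\varphi=\theta\nabla\bar p$ $\mu$-almost everywhere. The mean of $z\otimes z$ on $B_1$ is $I/5$, so dominated convergence gives
$$\lim_{w\to0}\frac1{w^2}\int\theta\bar p(\chi_w-\chi)\,dx\le\frac1{10}\int\theta|\nabla\bar p|\,d\mu .\tag{3.6}$$

Next, Fubini's theorem gives
$$w\int\theta|\nabla\chi_w|^2dx=\int\Big(\frac w{|B_w|}\int_{B(y,w)}\theta\nabla\chi_w\,dx\Big)\cdot dD\chi(y).$$
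The vector in parentheses is bounded, as $|\nabla\chi_w|\le3/w$. By De Giorgi's theorem [1, Theorem 3.59], at $\mu$-almost every $y$ the blow-ups of $\chi$ converge in $L^1_{\rm loc}$ to the indicator of $\{z\cdot\nu>0\}$, where $\nu=(dD\chi/d\mu)(y)$.

The rescaled gradients of $\chi_w$ therefore converge weakly$*$ to $\frac34(1-(z\cdot\nu)^2)^+\nu$. The mean of this field on $B_1$ is $\frac9{16}\int_{-1}^1(1-t^2)^2dt\,\nu=\frac35\nu$. Thus
$$\lim_{w\to0}w\int\theta|\nabla\chi_w|^2dx=\frac35\int\theta\,d\mu .\tag{3.7}$$

For every $\sigma\ge0$,
$$\inf_{\omega>0}\Big(\frac{\sigma\omega^2}{10}+\frac3{10\omega}\Big)=c_*\sigma^{1/3}.$$
Moreover, $|\nabla\bar p|$ extends continuously across $\partial\Omega$, and $\int_Y|\nabla\bar p|^{1/3}d\mu\le A(\phi_0)$. By taking a fine partition of unity on a small neighborhood of $Y$, we find finitely many nonnegative $\theta_i\in C_c^\infty(U)$ and constants $\omega_i>0$ such that $\sum_i\theta_i\le1$, with equality near $Y$, and
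$$\sum_i\int\theta_i\Big(\frac{|\nabla\bar p|\,\omega_i^2}{10}+\frac3{10\omega_i}\Big)d\mu\le c_*A(\phi_0)+\delta .$$
Set $\psi_n=\sum_i\theta_i\chi_{h\omega_i}$. On $Y$ we have
$$\psi_n-\chi=\sum_i\theta_i(\chi_{h\omega_i}-\chi),\qquad\nabla\psi_n=\sum_i\theta_i\nabla\chi_{h\omega_i}+O(1).$$
The integrand in (3.6) is nonnegative. By (3.6), (3.7), and Jensen's inequality,
$$\limsup_{n\to\infty}\frac1{h^2}\int_Y\Big(p(\psi_n-\phi_0)+\frac{h^3}2|\nabla\psi_n|^2\Big)dx\le c_*A(\phi_0)+\delta .\tag{3.8}$$

*Step 3: Gluing.* Let $d=\sqrt{h\gamma}$, so that $d\to0$, $h=o(d)$, and $d=o(\gamma)$. Put $\tau_n=(1-\operatorname{dist}(\cdot,V)/d)^+$, with $\tau_n=0$ if $V$ is empty. For large $n$ we have $\tau_n\hat p=\tau_np$. Lemma 2.3 and (3.3) provide $\xi_n$ with
$$\int_\Omega\tau_np(\xi_n-\phi_0)\,dx+aN\big(\tau_n(\xi_n-\phi_0)\big)+\alpha P_\gamma(\xi_n)\le C\delta h^2,\tag{3.9}$$
where all three terms are nonnegative. Define
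$$\phi_n=\tau_n\xi_n+(1-\tau_n)\psi_n .$$
The layer $\{0<\tau_n<1\}$ has volume $O(d)$. Hence $h\|\nabla\tau_n\|_{L^2}^2=O(h/d)\to0$, and (3.9) gives
$$\sqrt h\,\|\nabla\phi_n\|_{L^2(\Omega)}\le\sqrt h\,\|\nabla\psi_n\|_{L^2(Y)}+C\sqrt\delta+o(1).$$
By (3.4) and (3.9),
$$\frac{\eta\alpha}\gamma\int_\Omega W(\phi_n)\,dx\le\alpha P_\gamma(\xi_n)+\frac\alpha\gamma\,O(d+h)\le C\delta h^2+o(h^2).$$
Combining these estimates with (3.8) and (3.9), we obtain
$$\limsup_{n\to\infty}\frac1{h^2}\Big(\int_\Omega p(\phi_n-\phi_0)\,dx+\alpha P_\gamma(\phi_n)\Big)\le c_*A(\phi_0)+C\sqrt\delta .\tag{3.10}$$

We also claim that
$$N(\phi_n-\phi_0)=o(h).\tag{3.11}$$
By (3.9), it suffices to estimate $N((1-\tau_n)(\psi_n-\chi))$. Fix an open set $\Omega'\Subset\Omega\setminus\overline V$ and a function $\kappa\in C_c^\infty(\Omega\setminus\overline V;[0,1])$ equal to $1$ on $\Omega'$. For large $n$, $\tau_n$ vanishes on the support of $\kappa$. By (3.5), $\int b\kappa(\psi_n-\chi)\,dx=O(h^2)$ uniformly for $b\in\mathcal B$. Estimating the remaining part by (3.4), we get
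$$\limsup_{n\to\infty}\frac1hN\big((1-\tau_n)(\psi_n-\chi)\big)\le\mu(Y\setminus\Omega')\sum_i\omega_i .$$
As $\Omega'$ exhausts $\Omega\setminus\overline V$, the right-hand side tends to zero, since $\mu(\partial\Omega\cup\partial V)=0$. This proves (3.11).

*Step 4: The volume constraint.* As $\phi_0$ is nonconstant, there is $X\in C_c^\infty(\Omega;\mathbb R^3)$ with $\int_\Omega\phi_0\operatorname{div}X\,dx=1$. For small $|t|$, let $\phi_n^t=\phi_n\circ(\mathrm{id}+tX)^{-1}$. Then
$$\int_\Omega b\,\phi_n^t\,dx=\int_\Omega\phi_n(x)\,b(x+tX(x))\det(I+t\nabla X(x))\,dx .\tag{3.12}$$
For $b=1$ and large $n$, the derivative in $t$ is at least $1/2$ on a fixed interval around $0$. By (2.4) and (3.11), there are $t_n=o(h)$ with $\phi_n^{t_n}\in\Phi$. Changing variables also gives
$$N(\phi_n^{t_n}-\phi_0)=o(h),\qquad P_\gamma(\phi_n^{t_n})\le(1+o(1))P_\gamma(\phi_n).$$

The function $H_n(t)=\int_\Omega p(\phi_n^t-\phi_0)\,dx$ is nonnegative. It satisfies $|H_n''|\le C$ by (3.12), and $H_n(0)=O(h^2)$ by (3.10). From $H_n(\pm h)\ge0$ we deduce $H_n'(0)=O(h)$. Therefore $H_n(t_n)=H_n(0)+o(h^2)$, and (2.3) and (2.4) yield
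$$J(\phi_n^{t_n})-m_0=H_n(0)+o(h^2).$$
By (2.1) and (3.10), $\phi_n^{t_n}$ is the required sequence. ∎

The expansion also determines how minimizers distribute their energy.

**Corollary 3.2 (Parameter asymptotics).** *Under the assumptions of Theorem 3.1(b), let $\phi_n$ solve (1.1) with parameters $(\alpha_n,\gamma_n)$. Then (1.2) holds, and every weak$*$ cluster point of $\phi_n$ minimizes $A$ on $\mathcal M$. With $E_*=c_*\min_{\mathcal M}A$,*
$$\frac{J(\phi_n)-m_0}{h_n^2}\to\frac{E_*}3,\qquad\frac{h_n}2\int_\Omega|\nabla\phi_n|^2dx\to\frac{2E_*}3,\qquad\frac{\eta\alpha_n}{\gamma_nh_n^2}\int_\Omega W(\phi_n)\,dx\to0 .$$

*Proof.* The first assertions follow from Theorem 3.1 and the weak$*$ compactness of $\Phi$. Along a subsequence, $\phi_n$ converges weakly$*$ and the three nonnegative quantities above have limits $e_1,e_2,e_3$, with sum $E_*$. Applying (3.2) with $t^{1/3}h_n$ in place of $h$ gives
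$$e_1+te_2\ge t^{2/3}E_*\qquad\text{for all }t>0.$$
At $t=1$ this forces $e_3=0$ and equality. Differentiating at $t=1$ gives $e_2=2E_*/3$. ∎

In particular, if $E_*>0$, the equipartition between the two terms of $P_\gamma$ that is familiar from the Modica–Mortola limit [13] fails in this regime.

## 4. Optimality

We finally show that the rate $R$ and the thresholds in (1.2) cannot be improved. In this section $s\ge1$ may be any real number, and $C^s$ denotes the Hölder class if $s$ is not an integer.

Let $\bar v=v_0/|\Omega|$, and let $G_0=G(\bar v)$ be the sensitivity of the uniform design. We require only that $G_0$ be nonconstant. This holds, for instance, if $\mathbb C'(\bar v)$ is positive definite and $g\notin L^\infty$. Indeed, a constant $G_0$ would then give a bounded divergence-free stress, and hence a bounded traction.

**Theorem 4.1 (Optimality).** *Assume that $G_0$ is not constant. For every real $s\ge1$ there are a positive, symmetric, normalized kernel $k\in C^s(\overline\Omega\times\overline\Omega)$ and $c,\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $0\le\gamma\le1$,*
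$$m(\alpha,\gamma)-m_0\ge c\,(\alpha\gamma)^{2/3}+\frac{c}{|\log\alpha|^3}\Big((\alpha\gamma)^{s/(s+2)}+\alpha^{s/(s+1)}\Big).$$

*Proof.* *The kernel.* Let $\overline G$ be the mean of $G_0$. Choose a smooth function $q_0$, supported in a small closed ball in $\Omega$, with $\int_\Omega(G_0-\overline G)q_0\,dx\ne0$. Choose a closed cube in $\Omega$ disjoint from this ball, so that their total volume is less than $\min\{v_0,|\Omega|-v_0\}$. After a translation, the cube is $[0,L]^3$.

Take disjoint open intervals $I_j\subset(0,L)$ of length $c_1j^{-2}$. Let $Q_j$ be the box concentric with $I_j\times(0,L)^2$ and of half its side lengths. Take $\zeta_j\in C_c^\infty(I_j\times(0,L)^2)$ with $\zeta_j=1$ on $Q_j$ and $|D^i\zeta_j|\le C_ij^{2i}$. Define
$$q=\vartheta q_0+\sum_{j\ge j_0}\frac{2^{-sj}}j\,\zeta_j(x)\sin(2^jx_1).$$
Here $j_0$ is so large that each $Q_j$, $j\ge j_0$, spans at least two periods of the corresponding sine. The number $\vartheta\in\{0,1\}$ is chosen so that $\int_\Omega(G_0-\overline G)q\,dx\ne0$. Replacing $q$ by $-q$ if necessary, we assume that this integral is negative.

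The terms of the series have disjoint supports and $C^s$ norms at most $C/j$, so $q\in C^s$. Let $\hat q$ be $q$ minus its mean on $\Omega$, and set
$$k(x,y)=\frac1{|\Omega|}+\delta\,\hat q(x)\hat q(y).$$
For small $\delta>0$, this kernel is positive, symmetric, and normalized. For $\phi\in\Phi$,
$$J(\phi)=\Psi\Big(\delta\int_\Omega\hat q\phi\,dx\Big),\qquad\Psi(t)=\mathcal C(\bar v+t\hat q).$$
We have $\Psi'(0)=-\int_\Omega(G_0-\overline G)q\,dx>0$. Fix $\delta$ so small that $\Psi'\ge\Psi'(0)/2$ on the relevant range.

Since $|\{q<0\}|\le v_0\le|\Omega\cap\{q\le0\}|$, the minimum of $\int_\Omega q\phi\,dx$ on $\Phi$ is $-\int_\Omega q^-dx$. Consequently, by (2.1),
$$F_{\alpha\gamma}(\phi)-m_0\ge c\,\mathcal E(\phi)-C\alpha,\qquad\mathcal E(\phi)=\int_\Omega|q|\,|\phi-1_{\{q<0\}}|\,dx+\alpha P_\gamma(\phi).\tag{4.1}$$

*The first term.* Inside $Q_{j_0}$, the function $q$ has a simple zero along a plane. For $\gamma>0$ and small $\alpha$, inequality (3.1), applied on the normal lines and reflected if necessary, gives
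$$\mathcal E(\phi)\ge c(\alpha\gamma)^{2/3}.$$
For $\gamma=0$ this is trivial.

*The other terms.* Put $\ell_*=\max\{\alpha^{1/(s+1)},(\alpha\gamma)^{1/(s+2)}\}$ and choose $\ell=2^{-j}$ with $\ell\le\ell_*<2\ell$. For small $\alpha$ we have $j_0\le j\le C|\log\alpha|$. Moreover,
$$\ell^{s+1}\le\alpha+\alpha\gamma/\ell .$$
Let $\mathcal E(\phi)<\infty$, and consider a generic segment in $Q_j$ parallel to the $x_1$ axis, of length $2\pi\ell$. On it, each of the sets $\{\sin(x_1/\ell)\ge\frac12\}$ and $\{\sin(x_1/\ell)\le-\frac12\}$ has length at least $2\ell$.

If $|\phi-1_{\{q<0\}}|\ge\frac14$ a.e. on one of these sets, the segment contributes at least $c\ell^{s+1}/j$ to the first part of $\mathcal E$.

Otherwise, $\phi$ passes between the values $\frac14$ and $\frac34$ along the segment. For $\gamma=0$ there is a jump. For $\gamma>0$, the Young and Cauchy–Schwarz inequalities give
$$\int\Big(\frac\gamma2|\partial_1\phi|^2+\frac1\gamma W(\phi)\Big)dx_1\ge c\Big(1+\frac\gamma\ell\Big).$$
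For every $\gamma\ge0$, the contribution to $\alpha P_\gamma$ is then at least $c(\alpha+\alpha\gamma/\ell)\ge c\ell^{s+1}$.

Each line through $Q_j$ parallel to the $x_1$ axis contains at least $cj^{-2}\ell^{-1}$ disjoint such segments. Integrating over these lines, we obtain
$$\mathcal E(\phi)\ge cj^{-3}\ell^s\ge c|\log\alpha|^{-3}\ell_*^s .$$
Insert the average of the two lower bounds into (4.1). The term $C\alpha$ is absorbed, because $\alpha=o(|\log\alpha|^{-3}\alpha^{s/(s+1)})$. ∎

For the kernel of Theorem 4.1, the quotient $(m(\alpha,\gamma)-m_0)/(\alpha\gamma)^{2/3}$ tends to $+\infty$ as $\alpha\to0$ in two situations. The first is $s<4$ with $\gamma\in(0,1]$ fixed. The second is $s\ge4$ with $\gamma=\alpha^\sigma$ and $\sigma>(s-2)/(2s+2)$. Thus neither the smoothness exponent nor the exponent restricting $\gamma$ in (1.2) can be relaxed.
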